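# Identification of Asynchronously Switching Parameters at Logarithmic Cost per Switch under Conditional Excitation

Claude

*Autonomous unpublished manuscript*

**Summary.** This study deals with online identification of $n$ bounded piecewise constant parameters of a sampled linear regression with one scalar output. Laws that rely on finite excitation need at least $n$ samples between consecutive switches, even if only one parameter changes. We show that a logarithmic number of samples per switch is enough, provided that the regressor is random and conditionally exciting (for example, white) and the parameters do not anticipate it. The proposed law detects switches and resets its gain separately for each parameter. It uses one model, no data stack and a nearly linear number of operations per sample. Without disturbances, each switch of one parameter causes on average $O(\ln(nM/\varepsilon))$ samples with Euclidean error above $\varepsilon$, where $M$ bounds the parameters. No dwell time or minimal switch size is assumed, and disturbances add explicit terms to the bound. The constant depends only on the excitation level, but it is large. In the presence of noise, no causal estimator improves the order $\ln n$. Rotation-equivariant laws need order $n$, and so does every estimator if only persistent excitation is assumed. As an application, a disturbance-free, fully actuated plant with unknown, uniformly bounded matrices and a uniformly invertible input matrix is stabilized almost surely at a logarithmic average dwell time per entry change.

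**Keywords:** identification, linear regression, piecewise constant parameters, asynchronous switching, conditional excitation, dwell time

## 1 Introduction

Many problems of adaptive control and fault diagnosis reduce to estimating the parameters of a linear regression. For constant parameters, concurrent learning [2] and schemes built on dynamic regressor extension and mixing (DREM) [3] have weakened persistent excitation (PE) to finite excitation (FE). Under FE, the Gram matrix of the regressor has to be positive definite on one interval only. Such laws owe their convergence to memory, which becomes misleading once the parameters switch.

Glushchenko and Lastochkin [1] address this difficulty by detecting the switches with a DREM residual and resetting the filters. They identify each new parameter vector with a single model and without a data stack. The approach was carried over to model reference control in [4]. A recent hybrid estimator [5] recovers piecewise constant parameters in finite time, and the controller of [6] relearns a switched plant from a sliding window. All these methods require the whole parameter vector to stay constant over an exciting interval. With $n$ parameters and one sampled output, that interval has at least $n$ samples. In addition, the convergence theorem of [1] needs finitely many or exponentially vanishing switches, and its law takes $O(n^3)$ operations per step.

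The FE requirement is natural when all parameters change at once. In a large system, however, components fail or change their mode one at a time. The vector may then switch $n$ times more often than its entries, and need never be constant on an exciting interval. It is observed in [1] that filtering does not commute with a switch, so this is also when DREM loses its decoupling. The following question arises. *Can each parameter be identified anew on its own, at a price almost independent of $n$, although all parameters share one output and the others keep switching?*

Three groups of results bear on this question.

- Dynamic compressed sensing exploits sparse changes [7, 8]. The recovery theorems in these works use a batch of measurements for each value of the vector. The guarantees for sparse adaptive filters surveyed in [8] concern a fixed vector.
- Sparse changes of a dense regression vector are located in [9, 10]. These procedures are offline, and they impose conditions on the spacing and size of the changes.
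- Logarithmic regret per switch, without such conditions, is proved in [11] for a mean that is observed directly. Coordinatewise tracking of strongly convex losses is studied in [12]. There the price of a restart is quadratic in the a priori bounds on the parameters and gradients.

Our contributions are as follows.

**C1)** For conditionally exciting regressors and non-anticipating bounded parameters, we derive an adaptive law with logarithmic cost per switch of one parameter. The switches may be infinite in number, of any size within the parameter range, and arbitrarily close in time. Robustness and a bound on the number of alarms are proved (Theorem 1).

**C2)** We prove that the order $\ln n$ is optimal under noise. It becomes at least of order $n$ if the law is rotation-equivariant, as that of [1] is, or if conditional excitation is replaced by PE (Theorem 2).

**C3)** For a class of fully actuated switched plants with unknown input matrix, a controller generates the required excitation itself. Almost sure exponential convergence follows at a logarithmic average dwell time (Corollary 2).

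We know of no earlier online law with property C1. Several of its ingredients are known. Detection followed by a reset is the architecture of [1]. The detectors are Page's cumulative sums [13], and a bank of them indexed by coordinates and dyadic scales appears in [14]. Individual gains are used in proportionate adaptive filters [15]. The coordinatewise second-order inequality in Proposition 1 follows the pattern of [12, 16, 17]. The main new steps are to obtain that inequality from a single filter with resets, and to couple the $n$ filters through a normalizer that follows the unknown size of the error. This coupling makes the dependence on the switch amplitudes logarithmic.

Section 2 states the problem and Section 3 presents the law. Section 4 discusses tuning and lower bounds, and Section 5 gives examples. The proofs are in the appendices.

**Notation.** $\|\cdot\|$ is the Euclidean or spectral norm, $\|v\|_0$ is the number of nonzero entries of $v$, and $e_j$ is the $j$th coordinate vector. A filtration $(\mathcal F_t)_{t\ge0}$ is fixed, and $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_{t-1}]$.

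The next definition combines conditional richness [18] with a small-ball condition [19].

**Definition 1.** An adapted regressor $\varphi_t\in\mathbb R^n$ is *conditionally exciting* ($\varphi\in\mathrm{CE}$) with level $\alpha\in(0,1]$ if, for all $t\geq1$ and all unit vectors $v$, almost surely

$$\mathbb E_t(\varphi_t^{\rm T}v)^2\le1,\qquad \mathbb E_t|\varphi_t^{\rm T}v|\ge\alpha. \tag{1}$$

By continuity in $v$, (1) extends to $\mathcal F_{t-1}$-measurable unit vectors.

## 2 Problem statement

We consider the regression of [1] at sampling instants, with a scalar output:

$$y_t=\varphi_t^{\rm T}\theta_t+w_t+\xi_t,\qquad t=1,2,\dots \tag{2}$$

Here $y_t$ and $\varphi_t$ are measured, $\theta_t\in\mathbb R^n$ is unknown, $w_t$ is an arbitrary disturbance, and $\xi_t$ is a zero-mean noise. A *switch* is a change of one entry of $\theta_t$. With $\theta_0=0$, the number of switches up to time $T$ is

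$$K_T=\sum_{t=1}^T\|\theta_t-\theta_{t-1}\|_0. \tag{3}$$

The initial value thus counts as at most $n$ switches. The vector $\theta_t$ itself need not be sparse.

**Assumption 1.** The signals $\varphi_t,w_t,\xi_t$ are $\mathcal F_t$-measurable, and constants $M,\alpha,\sigma$ are known such that:

1. $\theta_t\in[-M,M]^n$ and $\theta_t$ is $\mathcal F_{t-1}$-measurable;
2. $\varphi\in\mathrm{CE}$ with level $\alpha$;
3. $|\xi_t|\le\sigma$ and $\mathbb E[\xi_t\mid\mathcal F_{t-1},\varphi_t,w_t]=0$.

An estimator is *causal* if $\hat\theta_t$ is a function of $(\varphi_s,y_s)_{s<t}$. Put $\tilde\theta_t=\theta_t-\hat\theta_t$. Fix an accuracy $\varepsilon\in(0,M]$ with $\varepsilon\ge10\sigma$, and define

$$J_T=\mathbb E\sum_{t=1}^T\min\{1,\|\tilde\theta_t\|^2/\varepsilon^2\}. \tag{4}$$

In particular, $J_T$ bounds the expected number of samples with $\|\tilde\theta_t\|\ge\varepsilon$.

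For a prescribed noise attenuation $\delta\in(0,1]$, the goal is a causal law such that, for all $T$,

$$J_T\le C\Big(\ell\,\mathbb EK_T+\frac1{\varepsilon^2}\sum_{t=1}^T\mathbb Ew_t^2+\frac{\delta\sigma^2T}{\varepsilon^2}\Big),\qquad \ell=\ln\frac{9nM^2}{\delta\varepsilon^2}, \tag{5}$$

where $C$ depends on $\alpha$ only.

*Remark 1:* Independent standard Gaussian vectors satisfy (1) with $\alpha=\sqrt{2/\pi}$. Independent vectors of independent random signs satisfy it with $\alpha=1/\sqrt2$, by Khintchine's inequality. Both levels are independent of $n$. In general, (1) requires neither independence, stationarity nor boundedness. It does require fresh randomness in every direction. For $n\ge2$ it therefore excludes deterministic regressors and the tapped delay line of a single input. CE does not imply FE between switches, nor does it follow from it. The switches may be chosen by an adversary who sees the entire past, including the state of the estimator.

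## 3 Main result

The identifier has $n$ scalar channels. Channel $j$ holds an estimate $\hat\theta_{t,j}$, a gain $P_{t,j}$ and a bank of detectors $S_{t,j,a}$, $a\in\mathcal A$. The channels share a normalizer $\Omega_t$. The constants are

$$\begin{gathered}p=\alpha^2/8,\qquad \eta=10^{-4}p^3,\qquad \lambda=\ell/\eta^2,\qquad P_{\min}=\delta\varepsilon^2/n,\\ \mathcal A=\{\pm2^i\eta\sqrt{P_{\min}}:\ i=0,\dots,\lceil\ell\rceil\}.\end{gathered} \tag{6}$$

Initially $\hat\theta_1=0$, $P_{1,j}=P_{\min}$, $S_{1,j,a}=0$ and $\Omega_1=\varepsilon^2$.

### 3.1 Switching detection algorithm

First, the residual and the normalized gradient are computed:

$$r_t=y_t-\varphi_t^{\rm T}\hat\theta_t,\quad b_t=\sum_jP_{t,j}\varphi_{t,j}^2,\quad D_t=b_t+\max\{\Omega_t,r_t^2\},\quad g_t=\frac{\varphi_tr_t}{D_t}. \tag{7}$$

Next, the detectors are updated:

$$h_{t,j}=\Omega_t^{-1}+g_{t,j}^2,\qquad \kappa_{t,j,a}=ag_{t,j}-a^2h_{t,j},\qquad S'_{t,j,a}=\max\{0,S_{t,j,a}+\kappa_{t,j,a}\}. \tag{8}$$

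Channel $j$ raises an *alarm* at time $t$ if $\max_aS'_{t,j,a}\ge\lambda$. In that case $S_{t+1,j,a}=0$ for all $a$. Otherwise $S_{t+1,j,a}=S'_{t,j,a}$. Note that $\kappa_{t,j,a}\le1/4$.

### 3.2 Adaptive law

Let $\operatorname{sat}$ be the projection onto $[-M,M]$. The estimates and gains are adjusted by

$$\begin{gathered}\gamma_{t,j}=\max\Big\{P_{\min},\frac{P_{t,j}}{1+\eta P_{t,j}/\Omega_t}\Big\},\qquad \hat\theta_{t+1,j}=\operatorname{sat}(\hat\theta_{t,j}+\gamma_{t,j}g_{t,j}),\\ P_{t+1,j}=\begin{cases}M^2&\text{if channel $j$ raises an alarm at time $t$},\\ \gamma_{t,j}&\text{otherwise}.\end{cases}\end{gathered} \tag{9}$$

With $\Pi_t=\sum_jP_{t,j}$, the normalizer is

$$\Omega_{t+1}=\max\Big\{\varepsilon^2,\ \frac{\Omega_t}{1+\eta},\ r_t^2,\ \Pi_{t+1}\Big\}. \tag{10}$$

Thus $P_{\min}\le\gamma_{t,j}\le P_{t,j}\le M^2$ and $\Omega_t\ge\max\{\varepsilon^2,\Pi_t\}$ at all times. The identifier stores $O(n\ell)$ numbers and performs $O(n\ell)$ operations per sample.

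Its first property holds for arbitrary data. Put $\beta_t=\sum_j\gamma_{t,j}g_{t,j}^2$.

**Proposition 1.** *Let $\vartheta_1=0,\vartheta_2,\dots,\vartheta_T$ be any sequence in $[-M,M]^n$ with $k$ switches. Then*

$$\sum_{t=1}^T\Big[g_t^{\rm T}(\vartheta_t-\hat\theta_t)-\frac{\beta_t}2\Big]\le\frac{4\lambda k}\eta+17\eta\sum_{t=1}^T\sum_jh_{t,j}(\vartheta_{t,j}-\hat\theta_{t,j})^2. \tag{11}$$

The proof is in Appendix A.

For the next three propositions, let Assumption 1 hold and fix $T$. Define

$$z_t=\varphi_t^{\rm T}\tilde\theta_t+w_t=r_t-\xi_t,\qquad \psi_t=z_t^2/D_t,\qquad \chi_t=10\sigma^2b_t/\Omega_t^2,$$

and, with sums over $1\le t\le T$,

$$\Psi=\mathbb E\sum\psi_t,\quad Y=\mathbb E\sum\chi_t,\quad W=\mathbb E\sum\frac{w_t^2}{\varepsilon^2},\quad Z=\frac{\delta\sigma^2T}{\varepsilon^2},\quad K=\mathbb EK_T.$$

Let $R$ be the expected number of alarms in all channels up to time $T$. Let $N$ be the expected number of times $t\le T$ with $\Omega_{t+1}>4\varepsilon^2$. Finally, put

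$$V=\Psi+W+Y+\ell K+\ell R.$$

We assume $W<\infty$, since otherwise (5) is trivial. All these quantities are then finite.

**Proposition 2.** *The normalized residual energy satisfies $\Psi\le25\lambda K/\eta+21W+3Y$.*

The proof is in Appendix B. The next statement shows that a reset, justified or not, has a logarithmic price.

**Proposition 3.** *One has $Y\le\ell R/(5\eta)+20Z$ and $N\le V/\eta^2$.*

The proof is in Appendix C. An error in one channel disturbs the detectors of all the others, so an avalanche of resets has to be excluded.

**Proposition 4.** *One has $\ell R\le2\eta^2V$.*

The proof is in Appendix D. Together these estimates give the main result.

**Theorem 1.** *Let Assumption 1 hold, $0<\varepsilon\le M$, $\varepsilon\ge10\sigma$ and $0<\delta\le1$. Then the identifier (6)–(10) achieves (5) for every $T$, with $C=\eta^{-6}$. Its expected number of alarms satisfies $R\le C\big(K+(W+Z)/\ell\big)$.*

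**Corollary 1.** *Under the conditions of Theorem 1, the following statements hold.*

1. *Suppose that $\mathbb EK_T\le K_0+T/\tau$ for all $T$, with an average dwell time $\tau\ge1$. If $|w_t|\le w_{\max}$ and $\delta\le1/\tau$, then*
$$\limsup_{T\to\infty}\frac{J_T}T\le C\Big(\frac{2\ell}\tau+\frac{w_{\max}^2}{\varepsilon^2}\Big).$$
2. *If $w_t=\xi_t=0$ and $\sup_T\mathbb EK_T<\infty$, then the error tends to zero exponentially. Almost surely,*
$$\limsup_{t\to\infty}t^{-1}\ln\|\tilde\theta_t\|\le-p^3\delta/(8n).$$

Both results are proved in Appendix E.

*Remark 2:* Theorem 1 does not assert that every switch raises an alarm. A small or short-lived switch may pass undetected, and its effect is still covered by (5). This is why no condition on the size or spacing of the switches is needed.

## 4 Discussion

### 4.1 Tuning guidelines

The parameter $\varepsilon$ is the required accuracy and should be large compared with $w_{\max}$. The parameter $\delta$ suppresses zero-mean noise, at an extra price of order $\ln(1/\delta)$ per switch. Without noise, one takes $\delta=1$. An overestimate of $M$ affects only the logarithm. Neither the switching rate nor a bound on $w_t$ is needed to run the law.

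The values of $\eta$ and $\lambda$ were chosen to keep the proofs short. The resulting $C$ is polynomial in $1/\alpha$ and numerically very large. Theorem 1 therefore establishes an order of growth, and (6) is not a practical tuning rule.

### 4.2 Comparison with other approaches

Call an estimator *rotation-equivariant* if, for every orthogonal $U$, replacing all $\varphi_s$ by $U\varphi_s$ while keeping the outputs replaces $\hat\theta_t$ by $U\hat\theta_t$. When started from a zero estimate, the following laws have this property:

- the gradient law with a scalar gain;
- least squares with forgetting and a scalar initial covariance;
- the sampled form of the law of [1] with its residual-norm detector.

For the last one, this follows from $\operatorname{adj}(U\omega U^{\rm T})=U\operatorname{adj}(\omega)U^{\rm T}$ and the invariance of determinants and norms.

**Theorem 2.** *Let $n\ge4$ and $w_t=0$.*

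1. *Let the regressors be i.i.d. with $\mathbb E\varphi_t\varphi_t^{\rm T}\preceq I$. Let the noise be independent of them, i.i.d. and uniform on $[-\varepsilon/10,\varepsilon/10]$, and let $M\ge2\varepsilon$. For every causal estimator and all integers $k,L\ge1$, there is a deterministic parameter path with*
$$K_{kL}\le2k,\qquad J_{kL}\ge\frac k2\min\Big\{L,\frac18\ln\frac n4\Big\}.$$
2. *Let the regressors be i.i.d. standard Gaussian and $\xi_t=0$. Let $\theta_t$ switch once, from $0$ to $\varepsilon e_1$, at any time $t_0$. Then every causal rotation-equivariant estimator has $J_{t_0+n-1}\ge n/4$.*
3. *Let $n$ be a power of two, $\xi_t=0$ and $M\ge2\sqrt n\,\varepsilon$. There is a periodic regressor with entries $\pm1$ and $\sum_{s=t}^{t+n-1}\varphi_s\varphi_s^{\rm T}=nI$ for all $t$, which has the following property. For every estimator and every integer $k\ge n/2$, some parameter path has $K_{kn}\le2k$ and $J_{kn}\ge k(n-1)/2$.*

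The proof is in Appendix F.

Statement 1, with $L=\lceil2\tau\rceil$, matches Theorem 1. Suppose that the regressors are i.i.d. and CE with a fixed level, $w_t=0$, $\varepsilon=10\sigma$, and that $M/\varepsilon\ge2$ and $\tau\ge1$ are polynomially bounded in $n$. On long horizons, the best worst-case value of $J_T/T$ over paths with $K_T\le T/\tau$ is then of order

$$\min\{1,\ \ln n/\tau\}.$$

In this regime the critical average dwell time is of order $\ln n$, whereas FE requires $n$ samples. Statement 2 shows that retuning a rotation-equivariant law cannot close this gap. Statement 3 shows that even perfectly conditioned PE cannot replace CE.

## 5 Examples

Both examples are analytical; no simulations are reported.

### 5.1 Simple example

Let the entries of $\varphi_t$ be independent random signs, and take $w_t=\xi_t=0$, $M=1$ and $\varepsilon=1/n$. Let the parameters switch in turn to arbitrary new values, one every $\lceil\sqrt n\rceil$ samples. For $n\ge3$, the Gram matrix is singular on every interval between switches. Nevertheless, Theorem 1 with $\delta=1$ shows that the expected long-run fraction of samples with $\|\tilde\theta_t\|\ge1/n$ is $O(\ln n/\sqrt n)$.

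### 5.2 Switched system stabilization

The control of switched plants with unknown input matrix and unknown switching instants is posed as a future task in [1]. Consider

$$x(s+1)=A(s)x(s)+B(s)u(s),\qquad x(s),u(s)\in\mathbb R^m,\quad s\ge0, \tag{12}$$

with measured state. The matrices form an unknown deterministic sequence with $\|A(s)\|,\|B(s)\|,\|B(s)^{-1}\|\le c$, where $c\ge1$ is known. Let $k(s)$ be the total number of changes of their entries up to time $s$.

**Corollary 2.** *There are a constant $C_1$, depending only on $c$, and a randomized controller, depending only on $c$ and $m$, with the following property. If $\limsup_s k(s)/s\le1/\tau$ and $\tau\ge C_1\ln(2m)$, then for every $x(0)$, almost surely,*
$$\limsup_{s\to\infty}s^{-1}\ln\|x(s)\|\le-1/2.$$

The controller and the proof are in Appendix G. No excitation is assumed. The controller uses large probing inputs, proportional to the norm of the state.

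## 6 Conclusion

For conditionally exciting regressors and non-anticipating bounded parameters, identification does not require finite excitation between switches. A single model with channelwise detection and resetting pays a logarithmic price for each switch, and under noise the order $\ln n$ cannot be improved. Three questions remain open: whether practical constants can be certified, whether the term $\ln(M/\varepsilon)$ can be removed, and whether the result extends to the regressors of single-input plants.

## Appendix A. Proof of Proposition 1

Fix a channel, omit its index, and write $m_t=\hat\theta_{t,j}$. For $v\in[-M,M]$, the projection gives $(v-m_{t+1})^2\le(v-m_t-\gamma_tg_t)^2$. Also $1/P_{t+1}\le1/\gamma_t\le1/P_t+\eta h_t$. Hence

$$g_t(v-m_t)-\frac{\gamma_tg_t^2}2\le\frac{(v-m_t)^2}{2P_t}-\frac{(v-m_{t+1})^2}{2P_{t+1}}+\frac\eta2h_t(v-m_t)^2. \tag{A1}$$

Split $[1,T]$ into the maximal intervals on which $\vartheta_{t,j}$ is constant. On the first one its value is $0=m_1$, so (A1) telescopes with no constant term.

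Let $I$ be any other such interval, with value $v$. Put $d_t=v-m_t$ and $\Lambda=(\lambda+1/4)/\eta$. Since $3\Lambda\le4\lambda/\eta$, it suffices to prove

$$\sum_{t\in I}\Big[g_td_t-\frac{\gamma_tg_t^2}2\Big]\le3\Lambda+17\eta\sum_{t\in I}h_td_t^2. \tag{A2}$$

Let $I'$ be the longest initial part of $I$ on which $d_t^2>4\Lambda P_t$. By (A1), the set $I\setminus I'$ contributes at most $2\Lambda+\frac\eta2\sum_{I\setminus I'} h_td_t^2$.

An alarm at time $t$ gives $P_{t+1}=M^2$, while $d_{t+1}^2\le4M^2$. Within $I'$, an alarm can therefore occur only at the last point. It follows that $\gamma_t$ is nonincreasing on $I'$. Since $0\le S_{t,a}<\lambda$ and $\kappa_{t,a}\le1/4$, it also follows that

$$\sum_{t\in I''}(ag_t-a^2h_t)\le\lambda+\tfrac14\quad\text{for all }a\in\mathcal A\text{ and all intervals }I''\subset I'. \tag{A3}$$

Cut $I'$ into consecutive pieces as follows. A piece starts at $s$, with $\Delta=d_s$. It ends at the first $e\geq s$ in $I'$ with $|m_{e+1}-m_s|>|\Delta|/2$, and is then called *complete*. If there is no such $e$, it ends at the last point of $I'$. At most one piece is incomplete. On every piece,

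$$|m_t-m_s|\le|\Delta|/2\le|d_t|. \tag{A4}$$

We have $\sqrt{P_{\min}}\le|\Delta|\le2M$ and $2^\ell\ge e^{\ell/2}=3M/\sqrt{P_{\min}}$. So $\mathcal A$ contains a pair $\pm a$ with $\eta|\Delta|\le a\le2\eta|\Delta|$. By (A3), every subinterval $I''$ of the piece satisfies

$$|\Delta|\,\Big|\sum_{t\in I''}g_t\Big|\le G:=\Lambda+2\eta\Delta^2\sum_{t=s}^eh_t. \tag{A5}$$

Write $d_t=\Delta+(m_s-m_t)$. Apply (A5) to the first term and (A1), with $v=m_s$, to the second. By (A4), the piece contributes at most $G+\frac\eta2\sum_{t=s}^e h_td_t^2$, and $G-\Lambda\le8\eta\sum_{t=s}^eh_td_t^2$.

Now let the piece be complete. By symmetry, assume $m_{e+1}>m_s$. Let $s'$ be the last time in $[s,e]$ with $m_{s'}\le m_s$. For $s'\le t\le e$ we have $m_{t+1}>-M$, so $m_{t+1}\le m_t+\gamma_tg_t$. Summation by parts and (A5) give

$$\frac{|\Delta|}2<\sum_{t=s'}^e\gamma_tg_t\le\frac{P_sG}{|\Delta|}.$$

Thus $G>\Delta^2/(2P_s)>2\Lambda$, and so $G\le2(G-\Lambda)\le16\eta\sum_{t=s}^eh_td_t^2$. Only the incomplete piece leaves a constant term $\Lambda$. Adding the contributions proves (A2). ∎

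## Appendix B. Proof of Proposition 2

**Elementary estimates.** Put $f_t=r_t/D_t$, so that $g_t=\varphi_tf_t$. Write $\mathbb E'_t=\mathbb E[\,\cdot\mid\mathcal F_{t-1},\varphi_t,w_t]$.

If $|z_t|\le0.9\sqrt{\Omega_t}$, then $D_t=b_t+\Omega_t$ and $\mathbb E_t'f_t=z_t/D_t$. Otherwise $|\xi_t|\le|z_t|/9$, so $r_t/z_t\in[8/9,10/9]$. In both cases,

$$\psi_t\le2,\qquad \mathbb E'_t[z_tf_t]\ge\tfrac89\mathbb E'_t\psi_t,\qquad \Omega_t(\mathbb E'_tf_t)^2\le\tfrac54\mathbb E'_t\psi_t. \tag{B1}$$

Since $f_t^2\le1/\Omega_t$, condition (1) gives

$$\mathbb E_tg_{t,j}^2\le1/\Omega_t,\qquad \mathbb E_th_{t,j}\le2/\Omega_t. \tag{B2}$$

Furthermore, $\beta_t\le b_tr_t^2/D_t^2$, $r_t^2\le\frac{10}9z_t^2+10\sigma^2$ and $\gamma_{t,j}\le\Omega_t$. Therefore

$$\beta_t\le\tfrac14,\qquad \beta_t\le\tfrac{10}9\psi_t+\chi_t,\qquad \|\hat\theta_{t+1}-\hat\theta_t\|^2\le\Omega_t\beta_t. \tag{B3}$$

**Informative samples.** Call $t$ *informative* if

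$$(\varphi_t^{\rm T}\tilde\theta_t)^2\ge2p\|\tilde\theta_t\|^2\quad\text{and}\quad b_t\le\Omega_t/p.$$

For a unit vector $v$, condition (1) and the Cauchy–Schwarz inequality give

$$\alpha\le\alpha/2+\mathbb P\big(|\varphi_t^{\rm T}v|\ge\alpha/2\mid\mathcal F_{t-1}\big)^{1/2}.$$

So the first requirement holds with conditional probability at least $\alpha^2/4=2p$. The second fails with conditional probability at most $p$, because $\mathbb E_tb_t\le\Pi_t\le\Omega_t$. Each sample is thus informative with conditional probability at least $p$.

At an informative sample, $p\|\tilde\theta_t\|^2\le z_t^2+w_t^2$. Using (10), we obtain

$$D_t\le(1+\eta)\Big(1+\frac1p\Big)\Omega_{t+1}\le\frac{2\Omega_{t+1}}p,\qquad \frac{\|\tilde\theta_t\|^2}{\Omega_{t+1}}\le\frac2{p^2}\Big(\psi_t+\frac{w_t^2}{\varepsilon^2}\Big). \tag{B4}$$

**A delayed parameter path.** Just after a switch, $\Omega_t$ may be far smaller than $\|\tilde\theta_t\|^2$. We therefore apply Proposition 1 to a path that waits for the normalizer. Let $\vartheta_1=0$. Put $\vartheta_{t+1}=\theta_t$ if $t$ is informative, and $\vartheta_{t+1}=\vartheta_t$ otherwise. Then $\vartheta_t$ is $\mathcal F_{t-1}$-measurable, and the path has at most $K_T$ switches up to time $T$. Moreover,

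$$\mathbb P(\vartheta_{t+1}\ne\theta_{t+1})\le(1-p)\mathbb P(\vartheta_t\ne\theta_t)+\mathbb P(\theta_{t+1}\ne\theta_t).$$

Since $\vartheta_1=\theta_0$, summation gives

$$\sum_{t=1}^T\mathbb P(\vartheta_t\ne\theta_t)\le K/p. \tag{B5}$$

From now on let $d_t=\vartheta_t-\hat\theta_t$ and $X=\mathbb E\sum_{t\le T}\|d_t\|^2/\Omega_t$. By (B3),

$$\|d_{t+1}\|^2\le(1+p/2)\|\vartheta_{t+1}-\hat\theta_t\|^2+(1+2/p)\Omega_t\beta_t.$$

The vector $\vartheta_{t+1}-\hat\theta_t$ equals $\tilde\theta_t$ at informative samples and $d_t$ at the others. Divide by $\Omega_{t+1}\ge\Omega_t/(1+\eta)$ and use (B3) and (B4). Since $p\le1/8$ and $(1-p)(1+p/2)(1+\eta)\le1-p/4$, we get

$$\mathbb E_t\frac{\|d_{t+1}\|^2}{\Omega_{t+1}}\le\Big(1-\frac p4\Big)\frac{\|d_t\|^2}{\Omega_t}+\frac3{p^2}\mathbb E_t\Big[\psi_t+\frac{w_t^2}{\varepsilon^2}+\chi_t\Big].$$

As $d_1=0$, it follows that

$$X\le12p^{-3}(\Psi+W+Y). \tag{B6}$$

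**Energy balance.** If $\vartheta_t=\theta_t$, then $g_t^{\rm T}d_t=(z_t-w_t)f_t$. By (B1), $|w_t\mathbb E'_tf_t|\le\frac1{12}\mathbb E'_t\psi_t+4w_t^2/\varepsilon^2$. Since $\frac89-\frac59-\frac1{12}=\frac14$, (B1) and (B3) yield

$$\mathbb E_t\Big[g_t^{\rm T}d_t-\frac{\beta_t}2\Big]\ge\mathbb E_t\Big[\frac{\psi_t}4-\frac{4w_t^2}{\varepsilon^2}-\frac{\chi_t}2\Big].$$

If $\vartheta_t\ne\theta_t$, use $|g_t^{\rm T}d_t|\le\eta(\varphi_t^{\rm T}d_t)^2/\Omega_t+1/(4\eta)$ and $\beta_t/2+\psi_t/4\le1$. They give

$$\mathbb E_t\Big[g_t^{\rm T}d_t-\frac{\beta_t}2\Big]\ge\frac{\mathbb E_t\psi_t}4-\frac{\eta\|d_t\|^2}{\Omega_t}-\frac1\eta.$$

Take expectations in (11) and apply (B2) and (B5):

$$\frac\Psi4\le\frac{4\lambda K}\eta+\frac K{p\eta}+35\eta X+4W+\frac Y2.$$

By (B6) and (6), $35\eta X\le(\Psi+W+Y)/20$. Since $1/p\le\lambda$, the proposition follows. ∎

## Appendix C. Proof of Proposition 3

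If $P_{t,j}\ge2P_{\min}$, the lower limit in (9) is inactive, and $\ln(P_{t,j}/\gamma_{t,j})\ge\eta P_{t,j}/(2\Omega_t)$. The remaining channels contribute at most $2\delta\varepsilon^2$ to $\Pi_t$. Each gain starts at its minimum, and an alarm raises its logarithm by at most $\ell$. Consequently,

$$\mathbb E\sum_{t=1}^{T+1}\frac{\max\{0,\Pi_t-2\delta\varepsilon^2\}}{\Omega_t}\le\frac2\eta\,\mathbb E\sum_{t=1}^{T+1}\sum_j\ln\frac{P_{t,j}}{\gamma_{t,j}}\le\frac{2\ell R}\eta. \tag{C1}$$

Using $\mathbb E_tb_t\le\Pi_t$, we obtain the first claim:

$$Y\le\frac{10\sigma^2}{\varepsilon^2}\Big(\frac{2\ell R}\eta+2\delta T\Big)\le\frac{\ell R}{5\eta}+20Z.$$

Let $H_t=\ln(1+2z_t^2/\Omega_t)$ and $H=\mathbb E\sum_{t\le T}H_t$. We have

$$H_t\le\ln\big(1+4(\varphi_t^{\rm T}\tilde\theta_t)^2/\Omega_t\big)+4w_t^2/\varepsilon^2.$$

If $\vartheta_t=\theta_t$, the conditional mean of this logarithm is at most $4\|d_t\|^2/\Omega_t$. Otherwise Jensen's inequality bounds it by $\ln(1+16nM^2/\varepsilon^2)\le2\ell$. By (B5),

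$$H\le4X+4W+2\ell K/p. \tag{C2}$$

If $\Omega_{t+1}>4\varepsilon^2$, at least one of three cases occurs.

- *$\Omega_{t+1}=r_t^2$.* Then $|r_t|\ge\varepsilon$, so $z_t^2\ge0.81\,\Omega_{t+1}$. Hence $H_t\ge\ln2$ and $H_t\ge\ln(\Omega_{t+1}/\Omega_t)$. The expected number of such times is at most $2H$.
- *$\Omega_{t+1}=\Pi_{t+1}>4\varepsilon^2$.* The corresponding term on the left of (C1) is at least $1/2$. The expected number of such times is at most $4\ell R/\eta$.
- *$\Omega_{t+1}=\Omega_t/(1+\eta)$.* Here $\ln\Omega_t$ falls by at least $\eta/2$. It starts at its minimum, so its total decrease is at most its total increase. An increase to $r_t^2$ is at most $H_t$, as in the first case. An increase to $\Pi_{t+1}$ requires an alarm and is at most $\ell$. The expected number of such times is at most $2(H+\ell R)/\eta$.

Thus $N\le(3H+6\ell R)/\eta$. By (B6) and (C2), $N\le156p^{-3}V/\eta\le V/\eta^2$. ∎

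## Appendix D. Proof of Proposition 4

Put $\mu_{t,j}=\frac12\Omega_t(\mathbb E_tg_{t,j})^2$. For a unit vector $v$, (1) and (B1) give

$$(v^{\rm T}\mathbb E_tg_t)^2=\big(\mathbb E_t[\varphi_t^{\rm T}v\;\mathbb E'_tf_t]\big)^2\le\frac{5\,\mathbb E_t\psi_t}{4\Omega_t}.$$

Taking the supremum over $v$, we get

$$\sum_j\mu_{t,j}\le\tfrac58\mathbb E_t\psi_t. \tag{D1}$$

For all real $x$, $e^{x-x^2}\le1+x+x^2/2$. For $x\le0$ this already holds for $e^x$, and for $x\ge0$ it follows from $x-x^2\le\ln(1+x)$. Together with (B2), it gives

$$\mathbb E_te^{\kappa_{t,j,a}}\le\exp\Big(a\mathbb E_tg_{t,j}-\frac{a^2}{2\Omega_t}\Big)\le e^{\mu_{t,j}}. \tag{D2}$$

Consider an alarm in channel $j$ at time $t\le T$. Choose a detector $a$ that caused it, and let $s\le t$ be the last time with $S_{s,j,a}=0$. Then $\kappa_{s,j,a}>0$ and $\sum_{i=s}^t\kappa_{i,j,a}\ge\lambda$. Different alarms of the same channel have disjoint intervals $[s,t]$.

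By (D1), the expected number of alarms with $\sum_{i=s}^t\mu_{i,j}\ge\lambda/2$ is at most $5\Psi/(4\lambda)$. Each remaining alarm satisfies

$$\sum_{i=s+1}^t(\kappa_{i,j,a}-\mu_{i,j})\ge\frac\lambda2-\frac14\ge\frac\lambda3. \tag{D3}$$

Fix $(s,j,a)$. By (D2), the exponential of the sum in (D3) is a nonnegative supermartingale in $t$ that starts at $1$. By Ville's maximal inequality, the probability given $\mathcal F_s$ that (D3) ever holds is at most $e^{-\lambda/3}$.

It remains to count the possible starting times. The event $\kappa_{s,j,a}>0$ belongs to $\mathcal F_s$. It implies $|g_{s,j}|>|a|/\Omega_s$, and hence $\beta_s\ge\eta^2P_{\min}^2/\Omega_s^2$. So either $\Omega_s>4\varepsilon^2$ or $\beta_s\ge\eta^2e^{-2\ell}$. By Proposition 3 and (B3), for each pair $(j,a)$ the expected number of such $s\le T$ is at most

$$N+\eta^{-2}e^{2\ell}\big(\tfrac{10}9\Psi+Y\big)\le3\eta^{-2}e^{2\ell}V.$$

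There are at most $2n(\ell+2)\le e^{2\ell}$ pairs. Since $\eta^{-2}\le\lambda$, $4\ell\le\lambda/12$ and $\lambda\ge10^{12}$,

$$R\le\frac{5\Psi}{4\lambda}+3\lambda e^{-\lambda/4}V\le\frac{2V}\lambda=\frac{2\eta^2V}{\ell}.\qquad∎$$

## Appendix E. Proofs of Theorem 1 and Corollary 1

Propositions 2–4 give

$$V\le26\eta^{-3}\ell K+22W+80Z+\ell R/\eta\le26\eta^{-3}\ell K+22W+80Z+2\eta V.$$

Therefore

$$V\le27\eta^{-3}\ell K+23W+81Z. \tag{E1}$$

At an informative sample, (B4) implies

$$\min\{1,\|\tilde\theta_t\|^2/\varepsilon^2\}\le\mathbf 1\{\Omega_{t+1}>4\varepsilon^2\}+8p^{-2}(\psi_t+w_t^2/\varepsilon^2).$$

The left side is $\mathcal F_{t-1}$-measurable, and $t$ is informative with conditional probability at least $p$. Hence

$$pJ_T\le N+8p^{-2}(\Psi+W)\le2V/\eta^2.$$

Since $54/p\le1/\eta$, (E1) yields (5) with $C=\eta^{-6}$. The bound on $R$ follows from Proposition 4 and (E1). This proves Theorem 1. Statement 1 of Corollary 1 follows on dividing (5) by $T$.

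For statement 2, take $\sigma=0$. By (E1), $R$ and $N$ are bounded uniformly in $T$. Almost surely, from some time on there are no switches, there are no alarms, and $\Omega_t\le4\varepsilon^2$. Each $1/P_{t,j}$ then grows by at least $\eta/(4\varepsilon^2)$ per step until $P_{t,j}=P_{\min}$. Once all gains are at this value, $\beta_t\le r_t^2/D_t$ gives

$$\|\tilde\theta_{t+1}\|^2\le\|\tilde\theta_t\|^2-2P_{\min}\frac{r_t^2}{D_t}+P_{\min}\beta_t\le\|\tilde\theta_t\|^2-P_{\min}\frac{r_t^2}{D_t}.$$

At informative samples, $r_t^2\ge2p\|\tilde\theta_t\|^2$ and $D_t\le8\varepsilon^2/p$. The squared error is then multiplied by at most $1-p^2\delta/(4n)$. By the strong law for bounded martingale differences, informative samples have lower frequency at least $p$. The stated rate follows. ∎

## Appendix F. Proof of Theorem 2

**Statement 1.** Divide time into $k$ blocks of length $L$. On each block put $\theta_t=2\varepsilon e_j$, with $j$ drawn uniformly and independently of everything else. Then $K_{kL}\le2k$.

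Given the previous data and the current regressor, an output carries information about $j$ of at most its differential entropy minus that of the noise. Since $\mathbb Ey_t^2\le(4+1/300)\varepsilon^2$, this is at most

$$\tfrac12\ln\big(2\pi e\,(4+\tfrac1{300})\varepsilon^2\big)-\ln(\varepsilon/5)<4.$$

The balls of radius $\varepsilon$ around the points $2\varepsilon e_j$ are disjoint. After $q$ samples of the block, Fano's inequality therefore gives

$$\mathbb P(\|\tilde\theta_t\|<\varepsilon)\le\frac{4q+\ln2}{\ln n}.$$

This is at most $1/2$ for $0\le q\le\frac18\ln(n/4)$. Summation proves the bound on average over the paths, and hence for at least one path.

**Statement 2.** We use the symmetry argument known from [20]. By equivariance and the rotation invariance of the regressors, $J_T$ does not change if $e_1$ is replaced by a uniformly random unit vector $v$.

At time $t_0+q$, with $0\le q<n$, let $v_\perp$ be the component of $v$ orthogonal to the $q$ regressors observed since the switch. Changing the sign of $v_\perp$ preserves both the distribution and the observed data. For at least one of the two signs, the error is at least $\varepsilon\|v_\perp\|$. The corresponding term of (4) is therefore at least $\frac12\mathbb E\|v_\perp\|^2=\frac12(1-q/n)$. These bounds sum to $(n+1)/4$.

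**Statement 3.** Let $\varphi_t$ run cyclically through the rows of a Hadamard matrix whose first row consists of ones. Compare two paths.

- The first is constant, with all entries equal to $2\varepsilon/\sqrt n$. It has $n\le2k$ switches.
- The second equals $2\varepsilon\sqrt n\,e_1$ when $t\equiv1\pmod n$, and is zero otherwise. It has $2k$ switches up to time $kn$.

Both produce the same output. They are $2\varepsilon$ apart at $k(n-1)$ instants. At each of these instants, any estimate is at distance at least $\varepsilon$ from one of them. So one of the paths has $J_{kn}\ge k(n-1)/2$. ∎

## Appendix G. Proof of Corollary 2

**Probing.** Cycle $t\ge1$ consists of the steps $3t-3$, $3t-2$ and $3t-1$. Put $\nu_t=\|x(3t-3)\|$ and apply

$$u(3t-3)=\nu_t\zeta_t,\qquad u(3t-2)=\nu_t\zeta'_t,$$

where $\zeta_t,\zeta'_t$ are fresh vectors of independent random signs. The measured regressor

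$$\varphi_t=\frac1{2c\nu_t}\begin{bmatrix}x(3t-2)\\u(3t-2)\end{bmatrix}=\frac1{2c}\begin{bmatrix}A(3t-3)x(3t-3)/\nu_t+B(3t-3)\zeta_t\\ \zeta'_t\end{bmatrix}$$

satisfies $x(3t-1)/(2c\nu_t)=[A(3t-2)\ \ B(3t-2)]\varphi_t$. If $\nu_t=0$, the state stays at zero forever. For the analysis only, the regression is then continued with $x(3t-3)/\nu_t$ replaced by $0$.

Let $\mathcal F_t$ be generated by the signs of the first $t$ cycles, and let $v$ be a unit vector. Given $\mathcal F_{t-1}$, the variable $2c\,\varphi_t^{\rm T}v$ is a constant of modulus at most $c$ plus a symmetric sum of signs with variance in $[c^{-2},c^2]$. By symmetry and Khintchine's inequality, (1) holds with $\alpha=1/(4c^2)$.

Put $G=15c^5\sqrt m$. Run one identifier for each row of $[A\ B]$, with $n=2m$, $M=c$, $\delta=1$ and $\varepsilon=G^{-4}$. Then $\ell$ is at most $\ln(2m)$ times a constant depending on $c$. Restart all identifiers every $T_0=\lceil8C\ell m^2\rceil$ cycles.

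**Feedback.** Let $[\hat A_t\ \hat B_t]$ be the estimate held at the start of cycle $t$. Apply $u(3t-1)=-F_tx(3t-1)$. Here $F_t=\hat B_t^{-1}\hat A_t$ if this matrix exists and has norm at most $4c^2$, and $F_t=0$ otherwise. In every cycle,

$$\|x(3t-2)\|,\ \|x(3t-1)\|\le3c^2\sqrt m\,\nu_t,\qquad \nu_{t+1}\le G\nu_t.$$

Call a cycle *successful* if the plant matrices at steps $3t-2$ and $3t-1$ coincide and their estimate has Frobenius error below $\varepsilon$. In such a cycle $\|\hat A_t\|,\|\hat B_t^{-1}\|\le2c$, so $\hat A_t=\hat B_tF_t$. Hence

$$\nu_{t+1}\le\varepsilon(1+4c^2)\|x(3t-1)\|\le G^{-3}\nu_t.$$

**Counting.** Consider a period between restarts that contains $k$ entry changes. Apply Theorem 1 to each row, conditionally on the past, and sum over the rows. The conditional expected number of unsuccessful cycles is at most

$$C\ell(2m^2+k)+k\le T_0/4+2C\ell k.$$

By the strong law for bounded martingale differences, unsuccessful cycles almost surely have upper frequency at most $1/4+6C\ell/\tau$. This is at most $1/2$ when $\tau\ge24C\ell$, which determines $C_1$. Then $\limsup_t t^{-1}\ln\nu_t\le-\ln G$, and

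$$\limsup_{s\to\infty}s^{-1}\ln\|x(s)\|\le-\tfrac13\ln G<-\tfrac12.\qquad∎$$
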